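# Softmax-based Classification Is Far from k-means Clustering: A Tight Exponent, Superpolynomially Many Centroids, and Limits of Linear Tailoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Hess, Duivesteijn, and Mocanu rewrite a softmax layer with $c$ classes as a nearest-centroid rule on the same $d$-dimensional features, assuming $c\le d+1$. We determine how much of this survives when $c$ is larger, even if we allow errors and many centroids per class. Giving up all but $d+1$ classes guarantees accuracy $(d+1)/c$. We prove that this is optimal up to a factor $c^{o(1)}$, for any polynomial number of centroids and uniformly over all $c>d$ as $d\to\infty$. Moreover, for every $\eta>0$ there are problems with polynomially many classes on which softmax makes no error, while $c^{\Omega(\sqrt d)}$ centroids reach accuracy at most $c^{-1+\eta}$. This persists if the features first undergo an optimally chosen invertible linear map. The proof rests on a new packing inequality for disjoint convex pieces of flats.

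## 1 Introduction

It is convenient to think of the last layer of a neural network as comparing a feature vector with class centroids. Distances to these centroids can then serve as confidences, outlier scores, or robustness certificates. Hess, Duivesteijn, and Mocanu (2020) support this view with a theorem. For $c\le d+1$, they translate the weight vectors onto a sphere around the origin, which turns the softmax prediction into a $k$-means assignment.

Language models and retrieval systems have far more classes than feature dimensions. One might hope that the theorem extends to them after three concessions. We could ask for agreement on only part of the data. We could spend many centroids on each class. And we could tailor the features by a linear map before clustering. In the worst case, the three together achieve almost nothing.

**Main Contribution.** *On balanced data that a softmax layer classifies perfectly, the accuracy that polynomially many centroids can guarantee is $(d/c)\cdot c^{o(1)}$. This holds as $d\to\infty$, with no upper limit on the number of classes $c>d$ (cf. Theorem 3 and Corollary 1).*

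In our construction each class lies very close to a flat. These flats cross, and softmax keeps the classes apart by their small offsets. A centroid rule is less flexible, because two centroids are always mirror images in their bisector. If its cells follow the flats through their crossings, the centroids are forced onto more hyperplanes than can share a point. So the cells must mostly avoid the crossings, and then they are small.

### 1.1 Auxiliary Contributions

The number of centroids may grow well beyond any fixed polynomial.

**Auxiliary Contribution 1.** *Once $c$ exceeds a suitable power of $d$, even $c^{\Omega(\sqrt d)}$ centroids with a learned metric can be limited to accuracy $c^{-1+\eta}$. Guessing achieves $c^{-1}$ (cf. Corollary 2).*

The claim that cells avoiding the crossings are small is a statement of convex geometry, with no reference to centroids.

**Auxiliary Contribution 2.** *We bound the total Gaussian measure of pairwise disjoint convex sets, each lying in one member of a tree-structured family of flats (cf. Theorem 2).*

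## 2 Related Work

The regions of a softmax layer form a power diagram, and those of a centroid rule form a Voronoi diagram. It is classical that the first family is larger, and that a power diagram is a section of a Voronoi diagram in one more dimension (Ash and Bolker 1985; 1986; Aurenhammer 1987). Manecke and Sanyal (2020) study which fans arise from polytopes inscribed in a sphere, which is the exact version of our question for one equidistant centroid per class. We know of no earlier published result that forces the accuracy to near chance when many centroids per class are allowed.

Daniely, Sabato, and Shalev-Shwartz (2012) compare the approximation errors of several multiclass methods, not including centroid rules. We borrow their simulation of a decision tree by a linear layer; see also Akopyan and Karasev (2012). Work on neural collapse describes situations in which training does produce a centroid rule (Papyan, Han, and Donoho 2020; Jiang et al. 2023). Our results show that this cannot follow from correct classification alone.

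### 2.1 Many Prototypes per Class

Salzberg et al. (1995) ask how many prototypes a nearest-neighbor rule needs to represent a geometric concept. Bishop (2016) proves that $O(n^{2.5})$ suffice for a planar subdivision with $n$ vertices. Corollary 2 excludes a bound polynomial in the number of cells with a dimension-free exponent, even if almost all points may be misclassified.

For Boolean functions, the question is studied by Hajnal, Liu, and Turán (2022), DiCicco, Podolskii, and Reichman (2024), and Anthony (2026). Their exponential lower bounds for real prototypes come from counting, or concern functions that are also hard for maxima of affine scores. Our target is computed by only $c$ such scores.

## 3 Why Centroids Fall Behind Softmax: Reflections and Crossing Flats

Section 3.1 fixes the model and Section 3.2 gives the construction. Section 3.3 proves the packing inequality, from which Section 3.4 derives the main theorem.

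We use two standard facts about convex bodies (Schneider 2014).

- **John's theorem.** An $n$-dimensional convex body contains an ellipsoid whose concentric $n$-fold dilate contains the body.
- **Blaschke selection.** A bounded sequence of nonempty compact convex sets has a subsequence converging in the Hausdorff metric. Every compact subset of the interior of the limit lies in all sufficiently late members of this subsequence.

### 3.1 Centroid Rules and What They Guarantee

A *softmax problem* is a random pair $(X,Y)$ with $X\in\mathbb R^d$ and $Y$ uniform on $c$ labels. We require weights $w_k$ and biases $\beta_k$ such that $Y$ is almost surely the unique maximizer of $\langle w_k,X\rangle+\beta_k$.

A *centroid rule* is a finite set of distinct labeled points $z_i\in\mathbb R^d$. It predicts the label of the point nearest to $X$, and its *accuracy* is the probability of predicting $Y$. All our results hold in each of two settings.

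- **Equidistant setting.** The biases vanish and all centroids have the same norm. This is the setting of Theorem 1 of Hess et al.
- **Free setting.** Biases and centroids are arbitrary. This covers $k$-means and the Gauss networks of Hess et al.

A rule with a *learned metric* also chooses a positive definite matrix $Q$ and uses the norm $\|x\|_Q=(x^\top Qx)^{1/2}$ throughout. Otherwise the rule is *Euclidean*.

We first record the positive side. Part (a) is the argument of Hess et al., and part (b) is the classical lifting.

**Theorem 1.** *Consider a softmax problem with $c>d$.*

*(a) There are Euclidean rules with $d+1$ centroids whose accuracy is at least $(d+1)/c$, up to an arbitrarily small loss.*

*(b) If a zero coordinate is appended to $X$, then $c$ centroids in $\mathbb R^{d+1}$ achieve accuracy one.*

*Proof.* (a) Keep $d+1$ classes and perturb their weights to be affinely independent. As the perturbation vanishes, the probability of misclassifying a point of these classes tends to zero. Requiring $\|w_k+v\|^2+2\beta_k$ to be independent of $k$ gives $d$ independent linear equations for $v\in\mathbb R^d$. The centroids $w_k+v$ reproduce the perturbed layer.

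(b) For large $\rho$, let $z_k=\big(w_k,\sqrt{\rho-\|w_k\|^2-2\beta_k}\big)$. Then $\|(x,0)-z_k\|^2=\|x\|^2+\rho-2(\langle w_k,x\rangle+\beta_k)$. ∎

The perturbation in (a) is needed, since $c\le d+1$ alone does not guarantee exact agreement. Take the weights $(\pm2,0,0)$ and $(0,\pm1,0)$. Equidistant centroids with the same cells would form an inscribed parallelogram, hence a rectangle, with sides parallel to $(2,1,0)$ and $(2,-1,0)$. These directions are not orthogonal.

To treat both settings at once, we use the following notation.

- In the equidistant setting, put $D=d$, $\zeta_i=z_i$, and $B=Q^{-1}$.
- In the free setting, put $D=d+1$, $\zeta_i=(z_i,1)$, and $B=\operatorname{diag}(Q^{-1},0)$, and identify a feature vector $x$ with $(x,1)$.

In either case, $\|x-z_{i'}\|_Q^2-\|x-z_i\|_Q^2$ is given by a nonzero linear form on $\mathbb R^D$. Let $\nu=\nu_{ii'}$ be its normalized coefficient vector. The form is nonnegative on cell $i$ and nonpositive on cell $i'$. It takes opposite nonzero values at $\zeta_i$ and $\zeta_{i'}$, and $B\nu$ is parallel to $\zeta_i-\zeta_{i'}$. Hence

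$$
\langle\nu,\zeta_i\rangle>0,\qquad \zeta_{i'}=\zeta_i-2\,\frac{\langle\nu,\zeta_i\rangle}{\langle\nu,B\nu\rangle}\,B\nu. \tag{1}
$$

### 3.2 A Softmax Layer Built from Thin Slabs

Fix integers $L\ge2$, $K\ge1$, and $c\ge2$. The budget will be $c^K$ centroids. Put

$$
R=KL^2,\qquad s=5LR^2,\qquad m=2sL^3=10K^2L^8,
$$

$$
b=\lceil c^{1/L}\rceil,\qquad \lambda=c^{1/L^2},\qquad \kappa=(2Lc)^{-1/L^3}/m,
$$

and assume $d>m$. Note that $\lambda^R=c^K$.

The labels are any $c$ distinct words $k=(j_1,\dots,j_L)\in\{1,\dots,b\}^L$. The *node* of $k$ at level $h\in\{1,\dots,L\}$ is the prefix $v_h(k)=(j_1,\dots,j_{h-1})$. The *ancestors* of a node are its proper prefixes. There are at most $Lc$ nodes. Two labels *split* at level $h$, and at their common node $v_h$, if they first differ in digit $h$.

**Lemma 1.** *There are vectors $n_v=(a_v,a_v')\in\mathbb R^m\times\mathbb R^{D-m}$, one per node, with $\|a_v\|\le1$ and $a'_v$ arbitrarily small, such that any $D$ or fewer of the $n_v$ are linearly independent and*

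$$
\Big\|\sum_v\alpha_va_v\Big\|\ge\kappa\max_v|\alpha_v|\quad\text{whenever at most $s$ coefficients are nonzero.} \tag{2}
$$

*Proof.* Draw $a_v=G_v/\|G_v\|$ from independent standard Gaussian vectors. The norm $\|G_v\|$ is independent of $a_v$, and is at most $\sqrt{2m}$ with probability at least $1/2$. A standard Gaussian vector in $j$ dimensions has norm at most $t$ with probability at most $t^j$. So $a_v$ lies within $\kappa$ of a fixed subspace of dimension below $s$ with probability at most

$$
2(\kappa\sqrt{2m})^{m/2}\le2(2Lc)^{-s}.
$$

Take a union bound over at most $(Lc)^s$ choices. With positive probability, each $a_v$ has distance greater than $\kappa$ from the span of any $s-1$ or fewer others. This condition is open and implies (2). Shrink the $a_v$ slightly and perturb the vectors $(a_v,0)$ into general position. ∎

Our data lie on the hyperplane $x_D=1$ of $\mathbb R^D$. Write its points as $(y,g,1)$ with $y\in\mathbb R^m$ and $g\in\mathbb R^{D-m-1}$, and define

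$$
V_k(g)=\{y\in\mathbb R^m:\ \langle n_{v_h(k)},(y,g,1)\rangle=0\text{ for }h=1,\dots,L\}.
$$

We take the $a_v'$ so small that these flats pass within distance one of the origin for all $g$ in the unit cube. For a flat $V$, let $\gamma_V$ be the probability measure on $V$ with density proportional to $e^{-\|y\|^2/2}$. By (2), we can fix $e_{k,1},\dots,e_{k,L}\in\mathbb R^m\times\{0\}$ that are dual to $n_{v_1(k)},\dots,n_{v_L(k)}$.

Let $\varepsilon>0$. Given the label $Y=k$, we generate $X$ as follows.

1. Draw $g$ uniformly from the open unit cube, and independently $u$ uniformly from $(1/4,3/4)^L$.
2. Draw $y$ from $\gamma_{V_k(g)}$ conditioned on $\|y\|<2\sqrt m$. By Markov's inequality, this event has probability at least $3/4$.
3. With $x^0=(y,g,1)$, put
$$
X=x^0+\sum_{h=1}^L\varepsilon^h(j_h-u_h)\,e_{k,h}. \tag{3}
$$

Thus $\langle n_{v_h(k)},X\rangle=\varepsilon^h(j_h-u_h)$, so digit $j_h$ selects one of $b$ thin parallel slabs.

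The *parameter* $(x^0,u)$ ranges over a bounded open convex subset $\Omega_k$ of an affine space of dimension $D-1$. Its law has a density and does not depend on $\varepsilon$. Equation (3) defines an affine bijection from this space onto the hyperplane $x_D=1$. In particular, ties between centroids have probability zero.

**Lemma 2.** *For every $\varepsilon>0$, the pair $(X,Y)$ is a softmax problem.*

*Proof.* For a node $v$ at level $h$, define the linear forms

$$
\psi_{v,j}(x)=j\langle n_v,x\rangle-\varepsilon^hx_D\,j(j-1)/2.
$$

On the data, $\psi_{v,j+1}-\psi_{v,j}=\langle n_v,x\rangle-\varepsilon^hj$. Hence on class $k$, the digit $j_h$ maximizes $\psi_{v_h(k),j}$ by a margin of at least $\varepsilon^h/4$.

Give label $k$ the logit $\sum_h\Delta^h\psi_{v_h(k),j_h}(x)$. The data are bounded, so the true label beats any label that splits from it at level $h$ by at least $\Delta^h\varepsilon^h/4-O(\Delta^{h+1})$. This is positive for small $\Delta>0$. ∎

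### 3.3 Disjoint Convex Pieces Have Little Mass

In this section we fix $g$ and work in $\mathbb R^m$. Each node $v$ defines a hyperplane $H_v$ with normal $a_v$, and $V_k=\bigcap_hH_{v_h(k)}$. Write $\gamma_k=\gamma_{V_k}$, and let $U_k$ be the direction space of $V_k$. The measures $\gamma_k$ have total mass $c$. We show that $c^K$ disjoint convex sets capture only a small power of this.

**Theorem 2.** *Let $P_1,\dots,P_M$, with $M\le\lambda^R$, be pairwise disjoint convex sets in the ball of radius $2\sqrt m$ around the origin. Suppose each $P_i$ is a relatively open subset of some $V_{k(i)}$. Then*

$$
\sum_i\gamma_{k(i)}(P_i)\le\Phi:=m^{5L^2}\lambda^{2L}\kappa^{-2L^2}.
$$

The idea is to slice repeatedly along the long axes of one piece. Every nearby piece avoids that piece, so it is thin in a direction that the slice removes. A piece of measure at least $\lambda^{-R}$ can lose a thin direction only $R$ times.

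*Proof.* Put $\tau=\kappa/m$, $q=4R^2$, and $r=\tau^L/(8m^3\lambda^2)$. Integrals over subsets of a flat refer to Lebesgue measure on that flat.

**Step 1: Cores and ellipsoids.** Discard all pieces of measure below $\lambda^{-R}$. This costs at most $1$ in total.

For a remaining piece, let the John ellipsoid of its closure have center $y_i$ and semi-axes $\rho_j$. Let $E_i\subset U_{k(i)}$ be the ellipsoid centered at zero with the same axis directions and with semi-axes $\min(1,m\rho_j)$. Define the *core*

$$
P_i^\circ=y_i+(1-m^{-2})(P_i-y_i).
$$

Then

$$
P_i^\circ+m^{-3}E_i\subset P_i,\qquad \gamma_{k(i)}(P_i^\circ)\ge\tfrac12\gamma_{k(i)}(P_i). \tag{4}
$$

The inclusion follows from convexity. The inequality holds because the contraction has Jacobian at least $1-1/m$ and changes $\|y\|^2/2$ by at most $8/m$.

For a linear subspace $F$, let $\omega_i(F)\le1$ be the product of the semi-axes of $E_i\cap F$, viewed as an ellipsoid in $U_{k(i)}\cap F$. The piece $P_i$ lies in a box with sides $2m\rho_j$, so

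$$
\omega_i(\mathbb R^m)=\prod_j\min(1,m\rho_j)\ge\gamma_{k(i)}(P_i)\ge\lambda^{-R}. \tag{5}
$$

Write $\operatorname{wid}_{i,F}(\theta)=\max\{\langle\theta,e\rangle:e\in E_i\cap F\}$. Suppose the projection of $\theta\in F$ onto $U_{k(i)}\cap F$ has length $\sigma>0$. The formula for a central section of an ellipsoid gives

$$
\omega_i(F\cap\theta^\perp)=\omega_i(F)\,\frac{\sigma}{\operatorname{wid}_{i,F}(\theta)}. \tag{6}
$$

The fraction is at least one, because $E_i$ lies in the unit ball. If $\sigma=0$, the section is unchanged. So passing to a subspace never decreases $\omega_i$.

**Step 2: Localization.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Since $V_k$ passes within distance one of the origin, the density of $\gamma_k$ is at most $2\cdot3^L\varphi$.

Let $\chi$ be the centered Gaussian density with variance $r^2/(2m)$ per coordinate. It gives mass at least $1/2$ to the ball of radius $r$. By Bayes' formula,

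$$
\varphi(y)\chi(y_0-y)=\pi(y_0)f_{y_0}(y),
$$

where $\pi$ is a probability density and $f_{y_0}$ is an isotropic Gaussian density with variance $(1+2m/r^2)^{-1}\ge r^2/(3m)$.

Let $T_i$ be the part of $P_i^\circ$ within distance $r$ of $y_0$. Averaging over $y_0$ and using (4), we find one $y_0$ for which $f=f_{y_0}$ satisfies

$$
\sum_i\gamma_{k(i)}(P_i)\le8\cdot3^L\sum_i\int_{T_i}f, \tag{7}
$$

with both sums over the remaining pieces. By the variance bound, every hyperplane $S'$ of a flat $S$ satisfies

$$
\int_{S'}f\le\frac{\sqrt m}{r}\int_Sf. \tag{8}
$$

**Step 3: States.** For a node $v$ and a subspace $F$, put

$$
\delta(v,F)=\operatorname{dist}\big(a_v,\ F^\perp+\operatorname{span}\{a_w:w\text{ is an ancestor of }v\}\big)\le1.
$$

Let $0\le\ell\le L$ and $0\le t\le R+1$. An *$(\ell,t)$-state* consists of a flat $S$, with direction space $F$, and a set $I$ of pieces such that:

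1. $S$ has codimension at most $\ell+t(L+R)$;
2. the labels of all pieces in $I$ share their first $\ell$ nodes, and $S$ lies in the corresponding $\ell$ hyperplanes;
3. $\delta(v_h(k(i)),F)\ge\tau$ for all $i\in I$ and $h>\ell$;
4. $\omega_i(F)\ge\lambda^{t-R}$ for all $i\in I$.

For $i\in I$, define

$$
J_i(F)=\prod_{h>\ell}\delta(v_h(k(i)),F),\qquad \mu_i(S,\ell)=\frac1{J_i(F)}\int_{T_i\cap S}f,
$$

where the integral is taken in the flat $V_{k(i)}\cap S$. By Gram–Schmidt, $J_i(F)$ is the volume spanned by the projections onto $F$ of the last $L-\ell$ normals of $V_{k(i)}$.

This normalization makes slicing exact. Let $F=F'\oplus\Theta$ be an orthogonal decomposition with $J_i(F')>0$. Consider the volume spanned by those projected normals together with an orthonormal basis of $\Theta$. Computing it in the two possible orders shows that

$$
\text{the projection }\Theta\to U_{k(i)}\cap F\text{ has singular values with product }J_i(F')/J_i(F). \tag{9}
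$$

Let $S_\theta$, for $\theta\in\Theta$, be the translates of $F'$ that partition $S$. By (9) and Fubini's theorem,

$$
\mu_i(S,\ell)=\int_\Theta\mu_i(S_\theta,\ell)\,d\theta. \tag{10}
$$

Let $\Psi(\ell,t)$ be the supremum of $\sum_{i\in I}\mu_i(S,\ell)\big/\int_Sf$ over all $(\ell,t)$-states. Condition 4 forces $I=\emptyset$ when $t=R+1$, so $\Psi(\ell,R+1)=0$. When $\ell=L$, the integrals are over disjoint subsets of $S$, so $\Psi(L,t)\le1$. We claim that for $\ell<L$ and $t\le R$,

$$
\Psi(\ell,t)\le\Psi(\ell,t+1)+\frac{Lq\sqrt m}{\tau r}\,\Psi(\ell+1,t). \tag{11}
$$

**Step 4: Proof of (11).** Take an $(\ell,t)$-state and drop all pieces with $T_i\cap S=\emptyset$. If none remains, there is nothing to prove. Otherwise fix $i_0\in I$.

Let $F'$ be spanned by the axes of $E_{i_0}\cap F$ with semi-axis at least $1/\lambda$, and write $F=F'\oplus\Theta$ orthogonally. By condition 4, at most $R$ semi-axes are shorter. Hence $\dim\Theta\le L+R$, and

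$$
\dim F'^\perp\le\ell+(t+1)(L+R)\le q.
$$

Call a node $v$ *special* if $\delta(v,F')<\tau$. Each level has at most $q$ special nodes. To see this, suppose there are $q+1$ on one level. For each of them, subtracting a combination of ancestor vectors from $a_v$ gives a vector $\tilde a_v$ at distance less than $\tau$ from $F'^\perp$. The nearest points in $F'^\perp$ satisfy a linear relation with coefficients $\alpha_v$, where $\max|\alpha_v|=1$. Thus

$$
\Big\|\sum_v\alpha_v\tilde a_v\Big\|<(q+1)\tau\le\kappa.
$$

This sum involves at most $L(q+1)\le s$ node vectors, and each of the $q+1$ chosen $a_v$ has coefficient $\alpha_v$. That contradicts (2).

*Pieces with a special node at some level $h>\ell$.* Their nodes at level $\ell+1$ take at most $Lq$ values. Fix one such node $v$. By condition 3, $S\cap H_v$ is a hyperplane of $S$. Passing to it leaves unchanged the sets $V_{k(i)}\cap S$ and $E_i\cap F$ of the pieces with node $v$, as well as their deeper values of $\delta$. So these pieces form an $(\ell+1,t)$-state on $S\cap H_v$, and

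$$
\mu_i(S,\ell)\le\tau^{-1}\mu_i(S\cap H_v,\ell+1).
$$

With (8), this gives the second term of (11).

*The other pieces.* Call their set $I'$. We have $i_0\notin I'$, since $F'\subset U_{k(i_0)}$ makes all nodes of $k(i_0)$ special.

Let $i\in I'$, and pick $y\in T_i\cap S$ and $y'\in T_{i_0}\cap S$. By (4), the sets

$$
y+m^{-3}(E_i\cap F)\qquad\text{and}\qquad y'+m^{-3}(E_{i_0}\cap F)
$$

are disjoint. Separate them inside $S$. Since $\|y-y'\|\le2r$, we obtain a unit vector $\xi\in F$ with

$$
\operatorname{wid}_{i,F}(\xi)+\operatorname{wid}_{i_0,F}(\xi)\le2m^3r.
$$

The ellipsoid $E_{i_0}$ contains the ball of radius $1/\lambda$ in $F'$. So the $F'$-component of $\xi$ has length at most $2m^3r\lambda\le1/2$. The normalized $\Theta$-component $\theta$ of $\xi$ therefore satisfies

$$
\operatorname{wid}_{i,F}(\theta)\le2\,(2m^3r+2m^3r\lambda)\le8m^3r\lambda=\tau^L/\lambda.
$$

As $i\in I'$, the product in (9) is at least $\tau^L$. All singular values are at most one, so the projection of $\theta$ onto $U_{k(i)}\cap F$ has length at least $\tau^L$. Now (6) yields

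$$
\omega_i(F')\ge\omega_i(F\cap\theta^\perp)\ge\lambda\,\omega_i(F).
$$

Although $\theta$ depends on $i$, the subspace $F'$ does not. Hence $I'$ forms an $(\ell,t+1)$-state on every translate of $F'$ in $S$. Integrating with (10) gives the first term of (11).

**Step 5: Solving the recursion.** Sum (11) over $t$, using $R+1\le\sqrt m$ and $Lq\le m$. This gives

$$
\max_t\Psi(\ell,t)\le\frac{m^2}{\tau r}\max_t\Psi(\ell+1,t),
$$

and therefore $\Psi(0,0)\le(8m^{L+6}\lambda^2\kappa^{-L-1})^L$.

By (2) and (5), the pieces kept in Step 1 form a $(0,0)$-state on $\mathbb R^m$, and $\int_{T_i}f\le\mu_i(\mathbb R^m,0)$. By (7), the total measure of all pieces is at most

$$
1+8\cdot3^L\Psi(0,0)\le\big(m^{L+8}\lambda^2\kappa^{-L-1}\big)^L\le\Phi.\qquad∎
$$

### 3.4 Crossing Cells Pin Down Their Centroids

Theorem 2 does not restrict the softmax layer, whose classes converge to intersecting sets as $\varepsilon\to0$. We now show that Equation (1) lets a centroid rule gain at most a factor $4^Ldb$ from such intersections, or a further factor $db+1$ with a learned metric.

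**Theorem 3.** *Let $L\ge2$, $K\ge1$, $c\ge2$, and $d>m=10K^2L^8$ be integers. In either setting there is a softmax problem with $c$ classes in $\mathbb R^d$ on which every rule with at most $c^K$ centroids has accuracy at most*

$$
m^{8L^2}\,d\,c^{-1+5/L}\quad\text{if it is Euclidean,}\qquad m^{8L^2}\,d^2\,c^{-1+6/L}\quad\text{with a learned metric.}
$$

*Proof.* We show that the problem of Section 3.2 works for all sufficiently small $\varepsilon$. Consider any sequence $\varepsilon\to0$ with rules whose accuracies converge to $\alpha$. It suffices to show that $\alpha$ is strictly below the relevant bound.

**Step 1: Limits.** Rescale $B$ to have norm one, which does not affect (1). Pass to a subsequence along which the number of centroids and their labels $k(i)$ are constant, and

$$
B\to B_\infty\ne0,\qquad \zeta_i/\|\zeta_i\|\to p_i.
$$

We call the unit vector $p_i$ the *location* of centroid $i$.

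The parameters in $\overline{\Omega_{k(i)}}$ that (3) sends into the closed cell $i$ form a compact convex set. Along a further subsequence, this set is always empty or converges. Let $O_i$ be the interior of the limit, and let $O_i=\emptyset$ in the first case. Boundaries of convex sets are null sets, so $\sum_i\Pr(O_i\mid Y=k(i))\ge c\alpha$.

The law of $(g,u)$ is the same for all labels. We can therefore fix $(g,u)$ such that the pieces

$$
P_i=\{y:((y,g,1),u)\in O_i\}\subset V_{k(i)}(g)
$$

satisfy

$$
\sum_i\gamma_{k(i)}(P_i)\ge\tfrac34c\alpha. \tag{12}
$$

They meet all hypotheses of Theorem 2 except disjointness.

Two pieces with the same label are disjoint. Otherwise their cells would eventually share an open subset of the hyperplane $x_D=1$, and the nonzero form $\langle\nu_{ii'},\cdot\rangle$ would vanish on it. We say that $i$ and $i'$ *cross at* $v$ if $P_i\cap P_{i'}\ne\emptyset$ and their labels split at $v$.

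**Step 2: A crossing determines the bisector.** Suppose $i$ and $i'$ cross at a node $v$ of level $h$, with digits $j_h>j_h'$. We claim that

$$
\nu_{ii'}\to n_v/\|n_v\|. \tag{13}
$$

Take $y\in P_i\cap P_{i'}$, and put $x^0=(y,g,1)$ and $\nu=\nu_{ii'}$. Since $(x^0,u)\in O_i$, there is $\rho>0$ such that for small $\varepsilon$, cell $i$ contains every $x$ with

$$
x_D=1,\qquad\|x-x^0\|\le\rho,\qquad\big|\varepsilon^{-l}\langle n_{v_l(k(i))},x\rangle-(j_l-u_l)\big|\le\rho\quad(1\le l\le L). \tag{14}
$$

The analogous statement holds for cell $i'$.

The two labels have fewer than $2L\le s$ nodes altogether. By (2), their vectors $n_w$ have dual vectors $e_w\in\mathbb R^m\times\{0\}$. Each label prescribes the value $\varepsilon^l(j_l-u_l)$ for $\langle n_w,x\rangle$ at its node $w$ of level $l$, using its own digits. These prescriptions conflict only at $v$. Adding multiples of the $e_w$ to $x^0$ thus gives a point $x_+$ in cell $i$ and a point $x_-$ in cell $i'$ with

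$$
x_\pm=x^0+O(\varepsilon),\qquad x_+-x_-=\varepsilon^h(j_h-j_h')\,e_v.
$$

From $\langle\nu,x_+\rangle\ge0\ge\langle\nu,x_-\rangle$ we get $\langle\nu,e_v\rangle\ge0$ and $\langle\nu,x_\pm\rangle=O(\varepsilon^h)$. In particular, $\langle\nu,x^0\rangle\to0$.

Let $\iota=(0,\dots,0,1)$. Fix any $\xi$ orthogonal to $\iota$ and to $n_{v_l(k(i))}$ for all $l\ge h$. The points $x_+\pm\varepsilon^{h-1/2}\xi$ eventually satisfy (14), because $\varepsilon^{h-1/2-l}\to0$ for $l<h$. Hence $\langle\nu,\xi\rangle=O(\varepsilon^{1/2})$. Every accumulation point of $\nu$ therefore lies in

$$
\operatorname{span}\{\iota,\ n_{v_l(k(i))}:l\ge h\}.
$$

The same argument at $x_-$ places it in the corresponding span for $i'$. By (2), the two spans intersect in $\operatorname{span}\{\iota,n_v\}$. The relation $\langle\nu,x^0\rangle\to0$ removes the coefficient of $\iota$, and $\langle\nu,e_v\rangle\ge0$ fixes the sign. This proves (13).

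**Step 3: Removing stretched nodes.** Call $v$ *stretched* if $B_\infty n_v=0$. Euclidean rules have no stretched nodes, since $a_v\ne0$. In general, Lemma 1 allows at most $D-1\le d$ of them.

Assign to each label its longest prefix $(j_1,\dots,j_h)$ for which $v_h$ is stretched, or the empty prefix if there is none. This sorts the pieces into at most $db+1$ groups. Keep the group of largest total measure. Within it, no two labels split at a stretched node.

**Step 4: Removing all crossings.** Suppose that $i$ crosses, at one unstretched node $v$, both a piece with a larger digit and a piece with a smaller digit. By (13), the two bisector normals converge to opposite multiples of $n_v$. The inequality in (1) then gives

$$
\langle n_v,p_i\rangle=0. \tag{15}
$$

Let $i'$ be any piece crossing $i$ at $v$, and divide the reflection formula in (1) by $\|\zeta_i\|$. The numerator of the fraction tends to zero by (13) and (15). The denominator has a positive limit, because $B_\infty$ is positive semidefinite and $v$ is not stretched. Consequently

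$$
p_{i'}=p_i. \tag{16}
$$

For each kept piece and each level, record two bits: whether it crosses a kept piece with a larger digit at that level, and whether it crosses one with a smaller digit. Among the $4^L$ patterns, keep the one of largest total measure. Call a level *enclosed* if both bits of this pattern are set.

If two remaining pieces cross, each witnesses one of the two bits, so the level is enclosed. By (16), they have the same location. If no level is enclosed, the pieces are already disjoint.

Otherwise, let $h^*$ be the deepest enclosed level and group the pieces by location. In the group with location $p$, Equation (15) shows that all nodes at level $h^*$ satisfy $n_v\perp p$. By Lemma 1 there are at most $D-1\le d$ such nodes. So at most $db$ prefixes $(j_1,\dots,j_{h^*})$ occur in the group. In each group, keep the prefix of largest total measure.

Two crossing survivors would have the same location, hence the same first $h^*$ digits. They would also split at a level at most $h^*$, which is impossible. The survivors are therefore pairwise disjoint.

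**Step 5: The bound.** For Euclidean rules, Theorem 2 and (12) give

$$
c\alpha\le\tfrac43\cdot4^L\,db\,\Phi.
$$

A learned metric costs the further factor $db+1\le4dc^{1/L}$. Finally, $b\le2c^{1/L}$ and

$$
\Phi=m^{7L^2}(2L)^{2/L}c^{4/L}\le4m^{7L^2}c^{4/L}.
$$

Both strict bounds follow from $\frac{128}{3}\cdot4^L<m^{L^2}$. ∎

## 4 Over-Clustering and Centroid Based Tailoring

Let $A_K(d,c)$ be the accuracy that $c^K$ centroids can guarantee. That is, it is the infimum over softmax problems of the supremum over Euclidean rules with at most $c^K$ centroids.

**Corollary 1.** *For every $K\ge1$ and $\eta>0$ there is $d_0$ such that, in both settings and for all $c>d\ge d_0$,*

$$
\frac{d+1}{c}\ \le\ A_K(d,c)\ \le\ \frac dc\cdot c^{\eta}.
$$

*Proof.* The lower bound is Theorem 1(a). For the upper bound, apply Theorem 3 with a fixed $L\ge\max(2,6/\eta)$. Choose $d_0>m$ with $m^{8L^2}\le d_0^{1/L}$. ∎

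The threshold $d_0$ does not depend on $c$. So the loss occurs in a fixed dimension as the number of classes grows, and it also occurs when $d$ is any fixed power of $c$ below the first.

**Corollary 2.** *For every $\eta>0$ there are $C,\delta>0$ with the following property. In both settings, for all $d\ge C$ and $c\ge d^C$, there is a softmax problem on which every rule with at most $c^{\delta\sqrt d}$ centroids has accuracy at most $c^{-1+\eta}$, even with a learned metric.*

*Proof.* Fix $L\ge\max(2,7/\eta)$ and let $K=\lfloor\sqrt{(d-1)/(10L^8)}\rfloor$. Then $m<d$. For large $d$ we have $K\ge\delta\sqrt d$ with $\delta=1/(4L^4)$. If $C\ge L(8L^2+2)$, then $m^{8L^2}d^2\le c^{1/L}$. Apply Theorem 3. ∎

By Theorem 1(b), $c$ centroids solve the same problems without error once a single zero coordinate is appended. The entire gap is thus the price of one dimension.

The Gauss network of Hess et al. predicts the class of the nearest centroid. Applying an invertible affine map to its features amounts to learning a metric. Corollary 2 therefore limits every version of Centroid Based Tailoring that changes the features only by such a map, however the centroids are chosen. Nonlinear retraining of the features is not covered.

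The hard problems need not look difficult from the output of the network. Their logit gaps are bounded away from zero, so scaling the weights brings all softmax confidences arbitrarily close to one. In the free setting, a translation also makes the features nonnegative, as after a ReLU layer.

## 5 Conclusions

Beyond $c=d+1$, the correspondence between softmax and $k$-means has almost no worst-case extension. Polynomially many centroids guarantee only a factor $c^{o(1)}$ more than applying the argument of Hess et al. to $d+1$ classes. With polynomially many classes, even $c^{\Omega(\sqrt d)}$ centroids and a learned metric can remain within a factor $c^\eta$ of guessing.

These are asymptotic statements about worst-case features. The constants are large, and the compactness argument gives no explicit value for the slab width $\varepsilon$. We make no claim about the features of any particular trained network. We leave open the true size of the factor $c^{o(1)}$, whether a learned metric really gains a second factor of $d$, and whether the exponent $\sqrt d$ can be raised.
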